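# RANDOM WALKS AND A POLYNOMIAL-TIME VOLUME ALGORITHM WITH $(\frac12+o(1))\,n\log_2 n$ RANDOM BITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\mathbb R^n$ be a convex body that is given by a membership oracle, contains the unit ball, and lies in a ball of polynomial radius. We approximate its volume with relative error $\varepsilon$, with probability $3/4$, using
$$\left(\tfrac12+o(1)\right)n\log_2(n/\varepsilon)$$
random bits. No algorithm making polynomially many oracle calls can lower the constant $1/2$. Our algorithm is explicit and runs in time polynomial in $n$ and $1/\varepsilon$ in exact real arithmetic, although the degree of the polynomial is high. It has three ingredients:

- integrating out a pseudorandom subspace of dimension $o(n)$, which smooths the problem,
- a dimension-free comparison between a Lipschitz log-concave function and its restriction to a coarse lattice, for both total mass and spectral gap, and
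- a derandomized walk that spends almost all of its random bits on its starting point.

## 1. Introduction

Volume is a rare example of a problem where randomness provably helps. Elekes (1986) and Bárány and Füredi (1987, 1988) showed that a deterministic algorithm needs exponentially many oracle calls to approximate the volume of a convex body. Dyer, Frieze and Kannan (1991) gave a randomized polynomial algorithm. It is natural to ask exactly how much randomness an efficient algorithm needs.

Kannan, Lovász and Simonovits (1997) listed three measures of cost: oracle calls, random bits and arithmetic operations. Their algorithm uses $O^*(n^5)$ calls and $O^*(n^6)$ bits, where $O^*$ hides logarithmic factors and the dependence on the error parameters.

Most later work concerns the first measure. The number of calls was reduced to $O^*(n^4)$ by Lovász and Vempala (2006), and to $O^*(n^3)$ for well-rounded bodies by Cousins and Vempala (2018). For general bodies, Jia, Laddha, Lee and Vempala (2026) obtained $O^*(n^{3.5})$, and Liu, Peng, Stepin and Tang (2026) obtained $O^*(n^3)$.

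Less is known about the second measure. Dyer and Frieze (1991) observed that $\Omega(n)$ bits are necessary, and that the generator of Nisan (1992) brings the count down to $n$ times a polylogarithmic factor. An algorithm with $r$ bits can be simulated deterministically in $2^r$ runs, so the leading constant in $r$ is an exponent in a deterministic running time. The deterministic algorithm of Dadush (2013), which improves on Dadush and Vempala (2012), takes time $2^{O(n)}(n/\varepsilon)^n$. Dadush points out that this misses the Bárány–Füredi bound by a factor of two in the exponent.

We determine the number of random bits needed by a polynomial-time algorithm, including the leading constant. There are two obstacles.

The first is the size of a state of the walk. To find the volume of a cube by counting the points of a parallel grid, the mesh must be about $\varepsilon/n$ times the side. A single grid point then takes $n\log(n/\varepsilon)$ bits, which is twice our budget.

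The second is the cost of derandomizing the walk. General generators for bounded space, including that of Nisan and Zuckerman (1996), lose at least a further constant factor. Choosing a short list of good seeds by the probabilistic method gives no efficient algorithm.

### 1.1 Computational model

We assume throughout that $n\ge3$, $0<\varepsilon\le1/8$, $0<\eta\le 1/4$, and
$$B\subseteq K\subseteq RB,\qquad R\le n^{c_0},$$
where $B$ is the unit ball and $c_0$ is fixed. Implied constants may depend on $c_0$.

A *membership oracle* tells whether a point is in $K$. A *separation oracle* also returns a separating hyperplane when it is not. Like Kannan, Lovász and Simonovits, we use exact real arithmetic; we allow integer parts, square roots, exponentials and logarithms. The only randomness is a string of fair bits, and we bound its length in the worst case.

We call $\zeta$ an *$\varepsilon$-estimate* if $(1-\varepsilon)\zeta<\operatorname{vol}(K)<(1+\varepsilon)\zeta$. Logarithms written $\log$ have base 2.

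## 2. The main results

**Theorem 2.1.** *There is an algorithm that, given a membership oracle for $K$, returns an $\varepsilon$-estimate with probability at least $1-\eta$. It runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\eta)$, and uses at most*
$$\frac n2\log\frac n\varepsilon+O\Big(n\log\log\frac n\varepsilon+\log\frac1\varepsilon+\log\frac1\eta\Big)$$
*random bits.*

The proof is completed in Section 6. The matching lower bound is a version of the Bárány–Füredi argument, proved in Section 7.

**Theorem 2.2.** *Put $N_0=(n/16\varepsilon)^{(n-1)/2}$. Suppose that an algorithm uses $r$ random bits and at most $Q\le N_0/2$ calls to a separation oracle. Suppose that it returns an $\varepsilon$-estimate with probability at least $1-\eta$ whenever $B\subseteq K\subseteq2B$. Then*
$$r\ge\frac{n-1}2\log\frac n{16\varepsilon}+\log\frac1\eta-\log Q-1 .$$

Thus, for fixed $\eta$ and $n\to\infty$, the randomness complexity of polynomial-time volume approximation is $(\frac12+o(1))n\log(n/\varepsilon)$, uniformly in $\varepsilon$. Trying all seeds in Theorem 2.1 also gives a deterministic algorithm with running time $(n/\varepsilon)^{(1/2+o(1))n}$.

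Theorem 2.1 does not improve the number of oracle calls. We do not know whether the constant $1/2$ can be reached with $O^*(n^5)$ calls. If we give up the constant and explicitness, however, the number of calls can be preserved.

A *$\delta$-weak separation oracle* answers a query $x$ in one of two ways. It may say "yes", provided that $\operatorname{dist}(x,K)\le\delta$. Or it may return a unit vector $a$ with $\langle a,y\rangle\le\langle a,x\rangle+\delta$ for all $y\in K$.

**Theorem 2.3.** *Suppose that an algorithm makes at most $Q$ calls to a $\delta$-weak separation oracle and returns an $(\varepsilon/3)$-estimate with probability at least $0.9$, whichever valid answers it receives. Suppose that $Q,1/\delta\le(n/\varepsilon)^{O(1)}$. Then an $\varepsilon$-estimate can be found with probability $1-\eta$ using*
$$O\Big(Q\log\frac n\varepsilon\log\frac1\eta\Big)\ \text{separation calls and}\quad O\Big(n\log\frac n\varepsilon+\log\frac1\eta\Big)\ \text{random bits}.$$
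*The new algorithm consults a table, independent of $K$, which is obtained non-constructively.*

Kannan, Lovász and Simonovits (1997, Section 1.1) state that their algorithm tolerates such an oracle. Their $O^*(n^5)$ bound can therefore be kept, in this sense, with $O(n\log(n/\varepsilon))$ bits. Theorem 2.3 is proved in Section 8 and is not used elsewhere.

We now outline the proof of Theorem 2.1.

### 2.1. Coarse lattices

Let $V$ be convex and $\alpha$-Lipschitz on $\mathbb R^m$, with $\alpha$ small. The grid walk of Applegate and Kannan (1991) relies on $V$ being nearly constant on each cell. Here $V$ may vary by $\alpha\sqrt m$ on a unit cell.

Nevertheless, we show that $\sum_{\mathbb Z^m}e^{-V}$ agrees with $\int e^{-V}$ up to a factor $e^{O(\alpha^2)}$, and that the lattice walk mixes rapidly. An $L$-Lipschitz function can therefore be integrated on a lattice of mesh about $\sqrt\varepsilon/L$. We pass between the lattice and space by randomized rounding, as Kannan and Vempala (1997) did. A discrete Hardy inequality controls the points where this rounding is inaccurate.

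### 2.2. Smoothing

Up to normalization, the volume is the integral of $e^{-n\|x\|_K}$. In a good position this function is spread over a region of width about 1 in each coordinate, but its logarithm can have Lipschitz constant of order $n$.

We integrate out a subspace $F$ of dimension $o(n)$. The gradient of the resulting potential lies in both $nK^\circ$ and $F^\perp$. By an estimate of "low $M^*$" type (see Pajor and Tomczak-Jaegermann 1986), it has length $O^*(\sqrt n)$. A mesh of about $\sqrt{\varepsilon/n}$ is then enough, and this is the source of the constant $1/2$. The integrals over $F$ need few bits because $F$ has small dimension.

### 2.3. Walking with few bits

We start from a uniform lattice point in a cube, at a cost of about $\frac n2\log(n/\varepsilon)$ bits. The density of this point, relative to the target, is at most $e^{O(n\log\log(n/\varepsilon))}$. We arrange that every fixed sequence of moves preserves the target measure. The derandomized squaring of Rozenman and Vadhan (2005) then removes the initial error using only $O(n\log\log(n/\varepsilon))$ further bits, apart from terms logarithmic in $n/\varepsilon$.

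### 2.4. Preliminaries

**a. Notation.** Put $\Lambda=\log(n/\varepsilon)$. Outside Section 4, "polynomial" means at most $(n/\varepsilon)^{O(1)}$. The letter $C$ denotes constants.

We write $|x|$ for the Euclidean norm, $\kappa_m$ for the volume of the unit ball in $\mathbb R^m$, and $\|x\|_K=\inf\{t>0:x\in tK\}$. The function $\|\cdot\|_K$ can be evaluated by binary search. The vector $g$ is standard Gaussian, and $\xi$ is uniform on $\{-1,1\}^n$.

**b. Preliminaries from probability.** For even $s$ and $0<\mu<1$, a power of the graph of Gabber and Galil (1981) gives a regular graph on $\{0,1\}^s$ with the following properties. Its normalized adjacency matrix has norm at most $\mu$ on vectors orthogonal to the constants. Its degree is $2^a$, where $a=O(\log(2/\mu))$ is even. Neighbors can be computed in time polynomial in $s$ and $a$. We call this graph a *$\mu$-expander*.

The following facts are standard (see Goldreich and Wigderson 1997, Gillman 1998).

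**Lemma 2.4.** (a) *With $s+1$ random bits we can generate a list of $(2G/\tau\beta)^{O(1)}$ points of $\{0,1\}^s$ with this property. For each fixed vector-valued $h$ with $|h|\le G$, the average of $h$ over the list is within $\tau$ of $\mathsf Eh$ with probability at least $1-\beta$.*

(b) *Suppose that a procedure uses $s$ bits and its output lies in a certain interval with probability at least $3/4$. This probability can be raised to $1-\beta$ with $O(\log(1/\beta))$ runs and $s+O(\log(1/\beta))$ bits.*

**Proof.** For (a), list the neighbors of a random vertex in a $\mu$-expander. The mean square error is at most $\mu^2G^2$, and we apply Markov's inequality. For (b), take the median along a random walk on a constant-degree expander and apply Gillman's Chernoff bound. $\square$

If $X\in\{-1,1\}^n$ has 4-wise independent uniform coordinates, then $\mathsf E\langle X,v\rangle^4\le3|v|^4$. Hölder's inequality gives
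$$\mathsf E|\langle X,v\rangle|\ge|v|/\sqrt3. \tag{1}$$
Such an $X$ can be generated from $O(\log n)$ bits. If $M$ has $k\le n$ independent rows of this kind, the matrix Chernoff bound (Tropp 2012) gives
$$\mathsf E\|M\|\le C\sqrt{n\log n}. \tag{2}$$

**c. Preliminaries from geometry.** We use four known results.

**(G1)** A log-concave random vector $X$ satisfies $\operatorname{Var}h(X)\le C_P\,\mathsf E|\nabla h(X)|^2$ for Lipschitz $h$, with *Poincaré constant* $C_P\le C\,\mathsf E|X|^2$ (Kannan, Lovász and Simonovits 1995; Bobkov 1999).

**(G2)** Every convex body $K$ has a point $c$ with $\operatorname{vol}((K-c)\cap(c-K))\ge2^{-n}\operatorname{vol}(K)$ (Stein 1956).

**(G3)** For every origin-symmetric convex body $D$ there is a positive definite $A$ with $\mathsf E\|Ag\|_D\le1$ and $\operatorname{vol}(D)\le(C\log n)^n\det A$. This is the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier, combined with Urysohn's inequality (see Pisier 1989, Chapters 1 and 3).

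**(G4)** A convex function with polynomial Lipschitz constant can be minimized to inverse polynomial accuracy, deterministically and in polynomial time. It suffices to have its values to any requested precision, on an explicit convex body with known inner and outer balls of inverse polynomial and polynomial radius (Grötschel, Lovász and Schrijver 1988, Section 4.3).

## 3. A Poincaré inequality on a coarse lattice

In this section $V:\mathbb R^m\to\mathbb R$ is convex and $\alpha$-Lipschitz, where $\alpha\le1/4$, and $f=e^{-V}$ is integrable. The Lipschitz condition makes $f$ summable over $\mathbb Z^m$.

An *edge* is a pair of lattice points at distance 1, and $\delta h$ denotes the difference of $h$ along an edge. Put
$$\|h\|^2=\sum_zf(z)h(z)^2,\qquad \mathcal E(h)=\sum_{\text{edges }zz'}\min\{f(z),f(z')\}(\delta h)^2 .$$

**Theorem 3.1.** (a) *We have*
$$e^{-\alpha^2/2}\int f\le\sum_{z\in\mathbb Z^m}f(z)\le e^{3\alpha^2}\int f .$$

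(b) *Let $C_P$ be the Poincaré constant of the density $f/\int f$. If $\|h\|<\infty$, then*
$$\min_{c\in\mathbb R}\|h-c\|^2\le4(C_P+3)\,\mathcal E(h).$$

The proof needs three lemmas. Write $\Delta W(z)=\sum_{z'\sim z}(W(z')-W(z))$, where the sum is over the $2m$ neighbors of $z$.

**Lemma 3.2.** *If $W$ is convex and $\alpha$-Lipschitz, then for every $z$,*
$$\sum_{z'\sim z}\big(W(z)-W(z')\big)_+^2\le\alpha^2 .$$

**Proof.** Let $v$ be a subgradient at $z$. Then $W(z)-W(z\pm e_i)\le\mp v_i$. So the two neighbors in direction $i$ together contribute at most $v_i^2$. $\square$

**Lemma 3.3.** *If $W$ is convex and $\alpha$-Lipschitz and $h$ is bounded, then*
$$\sum_zf(z)h(z)^2\Delta W(z)\le6\,\mathcal E(h)+3\alpha^2\|h\|^2 .$$

**Proof.** Replacing $h$ by $|h|$, we may assume $h\ge0$. Put $k=h\sqrt f$ and $S=\sum_{\text{edges}}(\delta k)^2$. Let $k_-$ be the smaller of the two values of $k$ on an edge. Summation by parts gives
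$$\sum_zk^2\Delta W=-\sum_{\text{edges}}\delta(k^2)\,\delta W\le\sum_{\text{edges}}|\delta k|\,(2k_-+|\delta k|)\,|\delta W| .$$
Charge each edge to an endpoint where $W$ is larger. By Lemma 3.2, $\sum k_-^2(\delta W)^2\le\alpha^2\|h\|^2$. Since $|\delta W|\le1$, the Cauchy–Schwarz inequality gives
$$\sum_zk^2\Delta W\le2\alpha\|h\|\sqrt S+S\le2S+\alpha^2\|h\|^2 .$$

To bound $S$, consider an edge with $t=V(z)-V(z')\in[0,\alpha]$. Then
$$k(z')-k(z)=e^{t/2}\sqrt{f(z)}\,\big(h(z')-h(z)\big)+(e^{t/2}-1)\,k(z),$$
so that
$$(\delta k)^2\le3f(z)(\delta h)^2+t^2k(z)^2 .$$
Here $f(z)$ is the smaller of the two values of $f$. Summing, and applying Lemma 3.2 to $V$, we get $S\le3\mathcal E(h)+\alpha^2\|h\|^2$. $\square$

Let $U$ have independent coordinates with density $(1-|u|)_+$, and put $p(z)=\mathsf Ef(z+U)$. The integer translates of this density sum to 1, so $\sum_zp(z)=\int f$.

**Lemma 3.4.** *There is a convex $\alpha$-Lipschitz function $W$ such that $D=\Delta W\ge0$ satisfies*
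$$e^{-D(z)}f(z)\le p(z)\le e^{\alpha^2/2}f(z)\qquad(z\in\mathbb Z^m).$$

**Proof.** If $v$ is a subgradient of $V$ at $z$, then
$$p(z)\le f(z)\,\mathsf Ee^{-\langle v,U\rangle}\le f(z)e^{\alpha^2/2}.$$

For the lower bound, let $Y_t$ be the continuous-time walk on $\mathbb Z^m$ with generator $\Delta$, started at 0. Put
$$W(x)=\int_0^1\mathsf EV(x+Y_t)\,dt .$$
This function is convex and $\alpha$-Lipschitz, and $\Delta W(z)=\mathsf EV(z+Y_1)-V(z)\ge0$.

The coordinates of $Y_1$ are independent and symmetric. Each is odd with probability $(1-e^{-4})/2>1/3$. Also $\mathsf E|U_i|=1/3$. Hence every convex $\phi:\mathbb R\to\mathbb R$ satisfies
$$\mathsf E\phi(U_i)\le\phi(0)+\tfrac16\big(\phi(1)+\phi(-1)-2\phi(0)\big)\le\mathsf E\phi(Y_{1,i}).$$
Replacing one coordinate at a time, we get $\mathsf EV(z+U)\le V(z)+D(z)$. Jensen's inequality completes the proof. $\square$

**Proof of Theorem 3.1.** (a) The first inequality follows by summing the upper bound of Lemma 3.4. Lemma 3.3 with $h=1$ gives $\sum fD\le3\alpha^2\sum f$. By Jensen's inequality,
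$$\int f=\sum p\ge\sum fe^{-D}\ge e^{-3\alpha^2}\sum f .$$

(b) By truncation we may assume that $h$ is bounded. Draw $X$ with density $f/\int f$. Round its coordinates independently, up or down and without bias, to get $Z\in\mathbb Z^m$. The distribution of $Z$ is $p/\int f$.

Let $E_i$ be the edge through $Z$ in direction $i$ that joins the two possible roundings of $X_i$. The function $\bar h(x)=\mathsf E(h(Z)\mid X=x)$ is the multilinear interpolation of $h$. Its $i$th partial derivative is the conditional expectation of $\delta h(E_i)$.

Apply the Poincaré inequality to $\bar h$, and the Efron–Stein inequality conditionally on $X$. This gives
$$\operatorname{Var}h(Z)\le(C_P+1)\sum_i\mathsf E\big(\delta h(E_i)\big)^2 .$$
Since $Z\in E_i$, Lemma 3.4 shows that
$$\mathsf P(E_i=zz')\le\frac{p(z)+p(z')}{\int f}\le\frac{3\min\{f(z),f(z')\}}{\int f}.$$
So with $c=\mathsf Eh(Z)$ we have $\sum p\,(h-c)^2\le3(C_P+1)\mathcal E(h)$.

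Finally, $1\le e^{-D}+D$ implies $f\le p+fD$. Lemma 3.3, applied to $h-c$, now yields
$$\|h-c\|^2\le3(C_P+1)\mathcal E(h)+6\mathcal E(h)+\tfrac3{16}\|h-c\|^2 .$$
Rearranging proves (b). $\square$

## 4. Sampling and integration with few bits

### 4.1. Derandomized walks

We use derandomized squaring (Rozenman and Vadhan 2005) in the following form.

**Lemma 4.1.** *Given an even $s$ and $0<\gamma,\lambda\le1/2$, we can use $s+O(\log(1/\gamma\lambda))$ random bits to generate a word $\sigma_1\dots\sigma_T$ over $\{0,1\}^s$ with the following property. Whenever $(A_\sigma)$ are operators of norm at most 1 on a Hilbert space and $\|\mathsf EA_\sigma\|\le1-\gamma$, we have*
$$\|\mathsf E\,A_{\sigma_T}\cdots A_{\sigma_1}\|\le\lambda .$$
*The length $T\le\gamma^{-O(1)}\log(1/\lambda)$ does not depend on $s$. The time is polynomial in $s$, $1/\gamma$ and $\log(1/\lambda)$.*

**Proof.** Suppose that $\|\mathsf EA_\sigma\|\le\rho$. Replace the family by the products $A_{\sigma'}A_\sigma$, where $\sigma\sigma'$ runs over the directed edges of a $\mu$-expander. This doubles the length of the words and adds $O(\log(2/\mu))$ bits to the index.

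The normalized adjacency matrix can be written as $(1-\mu)J_0+\mu J_1$, where $J_0$ is the averaging matrix and $\|J_1\|\le1$. So the new average has norm at most $(1-\mu)\rho^2+\mu$.

While $\rho>1/4$, take $\mu=1/10$. Each round multiplies $1-\rho$ by at least $9/8$, so $O(\log(1/\gamma))$ rounds suffice to reach $\rho=1/4$. From then on take $\mu=\rho^2$, so that each round squares $2\rho$. After $\log\log(1/\lambda)+O(1)$ such rounds we have $\rho\le\lambda$. Their costs in bits grow geometrically and sum to $O(\log(1/\lambda))$. $\square$

### 4.2. Integrating a Lipschitz log-concave function

An *$(r,\tau)$-evaluator* for $V$ is a procedure that, given $x$, uses $r$ random bits and returns $V(x)$ within $\tau$ with probability at least $3/4$.

**Theorem 4.2.** *Let $V:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz, with $V(0)=0$. Let $L,P\ge1$, $0<\theta\le1/8$ and $H\ge2m+\log(LP/\theta)$ be given, and assume that*
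$$V(x)\ge\frac{|x|}P-P\quad\text{for all }x,\qquad\qquad\int e^{-V}\le e^H\Big(\frac{\sqrt m}L\Big)^m .$$
*Given an $(r,\theta/100)$-evaluator, we can compute $\ln\int e^{-V}$ within $\theta$, with probability at least $0.9$, using*
$$\frac m2\log\frac m\theta+r+O(H)$$
*random bits. The number of evaluations, and the norms of the points evaluated, are polynomial in $m,L,P,H,1/\theta$. The remaining work is polynomial in these parameters and $r$.*

In this section "polynomial" refers to $m,L,P,H,1/\theta$. The logarithm of any polynomial quantity is then $O(H)$.

Put $\alpha=\sqrt\theta/10$ and replace $V(x)$ by $V(\alpha x/L)$. This multiplies the integral by a known factor. Now $V$ is $\alpha$-Lipschitz and $\int e^{-V}\le e^H(\sqrt m/\alpha)^m$. For $0\le t\le1$ define
$$V_t(x)=(1-t)\alpha|x|+tV(x),\qquad f_t=e^{-V_t},\qquad Z_t=\sum_{z\in\mathbb Z^m}f_t(z),\qquad\pi_t=f_t/Z_t .$$
Let $q$ be the power of 2 with $\sqrt m/\alpha\le q<2\sqrt m/\alpha$.

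**Lemma 4.3.** *For all $t$, all $z\in\mathbb Z^m$ and all real $h$,*
$$Z_t\le2e^Hq^m,\qquad f_t(z)\le2e^{2H},\qquad\pi_t(V_t\ge h)\le2^{m+1}e^{-h/2}.$$
*The densities $f_t/\int f_t$ have a common polynomial bound $C_P$ on their Poincaré constants. There is a polynomial integer $N$ with $\pi_t(|z|>N)\le\theta/100$ for all $t$.*

**Proof.** We have $\int f_0=m!\,\kappa_m\alpha^{-m}\le e^{2m}(\sqrt m/\alpha)^m$. By Hölder's inequality $\int f_t\le e^Hq^m$, and Theorem 3.1(a) gives the first bound.

On $z+\{0,\dots,q-1\}^m$ we have $f_t\ge e^{-2m}f_t(z)$. So $Z_t\ge q^me^{-H}f_t(z)$, which gives the second bound.

By convexity $V_t(x)/2\ge V_t(x/2)$, and hence $\int e^{-V_t/2}\le2^m\int f_t$. Markov's inequality gives the tail bound for the continuous density. Theorem 3.1(a), applied to $V_t$ and $V_t/2$, transfers it to $\pi_t$.

Finally, $V_t(x)\ge\alpha|x|/(LP)-P$. The last two assertions follow from the tail bounds and (G1). $\square$

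Put
$$\tau=\frac\theta{300N},\qquad M=8e^{2H},\qquad\lambda=\frac\tau M,\qquad\gamma=\frac1{2048\,m(C_P+3)} .$$
Let $T$ be the word length in Lemma 4.1; it is polynomial. Choose an integer $J\ge4H$ and a number $\beta>0$, with $J$ and $\log(1/\beta)$ both $O(H)$, such that
$$(T+1)\,M\,\big(2^{m+3}\,2^{-(J-3)/2}+320\,mN\beta\big)\le\tau. \tag{3}$$

The edges of $\mathbb Z^m$ split into $2m$ perfect matchings, one for each direction and parity. Let $a$ be even, with $4m\le2^a<16m$. A *letter* is a pair of integers $(b,j)$ with $0\le b<2^{2J}$ and $0\le j<2^a$. We let $2m$ of the values of $j$ name the matchings.

**Algorithm 4.4.** [Integration]

(1) Reduce the failure probability of the evaluator to $\beta$ by Lemma 2.4(b). Draw its seed once, and use that seed at every point. Call the resulting function $\tilde V$, and put
$$\tilde f_t(z)=e^{-(1-t)\alpha|z|-t\tilde V(z)},\qquad\tilde w_t(z)=2^{J+\lfloor\log\tilde f_t(z)\rfloor}.$$

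(2) For $t\in\{0,\frac1N,\dots,\frac{N-1}N\}$, a *trial* proceeds as follows. Choose $z$ uniformly from $\{0,\dots,q-1\}^m$. Let $k$ be a uniform $2J$-bit integer, reduced modulo $\tilde w_t(z)$. Generate a word by Lemma 4.1. For each letter $(b,j)$ in turn:

- replace $k$ by $(k+b)\bmod\tilde w_t(z)$;
- if $j$ names a matching, and the partner $z'$ of $z$ in it satisfies $k<\tilde w_t(z')$, replace $z$ by $z'$.

If at any time $\tilde w_t(z)\notin[2,2^{2J}]$, the trial returns $(0,0)$. Otherwise it returns the two numbers
$$\mathbf 1_{\{|z|\le N\}}\min\big\{3,\ 2^J\tilde f_{t'}(z)/\tilde w_t(z)\big\},\qquad t'=t,\ t+\tfrac1N .$$

(3) Use Lemma 2.4(a) to estimate the means of these two numbers within $\tau$, with failure probability $1/(20N)$. Use the same list of seeds for every $t$.

(4) Multiply $\int f_0=m!\,\kappa_m\alpha^{-m}$ by the $N$ ratios of the second mean to the first. Output the logarithm of the product.

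**Proof of Theorem 4.2.** Step (1) uses $r+O(H)$ bits. A trial uses $m\log q+O(H)=\frac m2\log(m/\theta)+O(H)$ bits, and step (3) needs only one bit more than a single trial. The bounds on the work and on the points evaluated are immediate. It remains to prove correctness.

*Faulty points.* Call $z$ *faulty* if $|\tilde V(z)-V(z)|>\theta/100$. The expectation of $\pi_t(\text{faulty})$ is at most $\beta$. So with probability at least $0.95$,
$$\pi_t(\text{faulty})\le20N\beta\qquad\text{for all $N$ values of }t.$$
Fix a seed in step (1) with this property.

Let $V^*$ equal $V$ at faulty points and $\tilde V$ elsewhere. Define $f_t^*$ and $w_t$ from $V^*$ in the same way as $\tilde f_t$ and $\tilde w_t$ were defined from $\tilde V$. Fix $t$ and write $w=w_t$. Then
$$\tfrac13\,2^Jf_t\le w\le\tfrac43\,2^Jf_t. \tag{4}$$
The weights are powers of 2, and those of neighboring points differ by a factor of at most 2. By Lemma 4.3, $w\le2^{2J}$ everywhere. On the starting cube $f_t\ge e^{-H}$, so $w\ge2$ there.

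*An ideal walk.* Let $\nu$ be the uniform probability measure on
$$\{(z,u):z\in\mathbb Z^m,\ 0\le u<w(z)\}.$$
By (4), its $z$-marginal is within a factor 4 of $\pi_t$. A letter $(b,j)$ acts in two stages.

(i) If $w(z)\ge1$, replace $u$ by $(\lfloor u\rfloor+b)\bmod w(z)$ plus a fresh uniform number from $[0,1)$. If $w(z)<1$, draw $u$ uniformly from $[0,w(z))$.

(ii) If $j$ names a matching and the partner $z'$ satisfies $u<w(z')$, move to $(z',u)$.

The real random numbers in (i) occur only in the analysis.

For each fixed letter, both stages preserve $\nu$. So each letter acts on densities as a contraction of $L^2(\nu)$, and it preserves the functions of mean zero.

The average of stage (i) over $b$ is the conditional expectation $\Pi$ given $z$. Stage (ii) is an involution, and is the identity for at least half of the values of $j$. Its average $S$ is therefore self-adjoint, with $0\preceq S\preceq I$.

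Let $h$ have mean zero and depend on $z$ only. By (4) and Theorem 3.1(b),
$$\langle h,(I-S)h\rangle_\nu=\frac{2^{-a}}{\sum w}\sum_{\text{edges }zz'}\min\{w(z),w(z')\}(\delta h)^2\ge\frac{\operatorname{Var}_{\pi_t}h}{256\,m(C_P+3)}\ge2\gamma\|h\|_\nu^2 .$$
Since $S^2\preceq S$, the average operator $S\Pi$ has norm at most $1-\gamma$ on functions of mean zero.

Start the ideal walk with $z$ uniform in the cube and $u$ uniform in $[0,w(z))$. Its density with respect to $\nu$ is at most
$$\max_{z\text{ in the cube}}\frac{4Z_t}{q^mf_t(z)}\le M .$$
By Lemma 4.1, its final distribution is within $\lambda M=\tau$ of $\nu$ in total variation. Moreover, since every letter preserves $\nu$, its density is at most $M$ at all times.

*Comparison with a trial.* Call $z$ *bad* if $w(z)<2$, or if $z$ or one of its neighbors is faulty. If $w(z)<2$, then $V_t(z)\ge(J-3)\ln2$. So Lemma 4.3 and the choice of the seed give
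$$\nu(\text{bad})\le2^{m+3}\,2^{-(J-3)/2}+320\,mN\beta .$$
By (3), the ideal walk meets a bad point with probability at most $\tau$.

Until it does, all the weights that it consults are integers and agree with $\tilde w_t$. Its moves then depend only on $z$ and $\lfloor u\rfloor$. It therefore coincides with the trial, with $k=\lfloor u\rfloor$.

*The product.* For $t'\in\{t,t+1/N\}$ put
$$g_{t'}(z)=\mathbf 1_{\{|z|\le N\}}\frac{2^Jf^*_{t'}(z)}{w(z)},\qquad Z^*_{t'}=\sum_{|z|\le N}f^*_{t'}(z).$$
For $|z|\le N$ the ratio $f^*_{t'}/f^*_t$ lies within $e^{\pm0.08}$. Hence $0\le g_{t'}\le3$ and $\mathsf E_\nu g_{t'}\ge1/2$. Also
$$\frac{\mathsf E_\nu g_{t+1/N}}{\mathsf E_\nu g_t}=\frac{Z^*_{t+1/N}}{Z^*_t}.$$

The means of a trial are within $6\tau$ of the numbers $\mathsf E_\nu g_{t'}$. With probability at least $0.95$, all the estimates of step (3) are therefore within $7\tau$ of them. The logarithm of the product of the ratios is then within $30N\tau=\theta/10$ of $\ln(Z_1^*/Z_0^*)$.

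For $t=0,1$, we have $|\ln Z_t^*-\ln\int f_t|\le\theta/10$. This follows from Theorem 3.1(a), the choice of $N$, and $|V^*-V|\le\theta/100$. The total error is less than $\theta$. $\square$

## 5. Transforming into a smooth position

### 5.1. Finding the position

The following is a variant of the $\ell$-position, which Dadush and Vempala (2012) computed deterministically in exponential time.

**Lemma 5.1.** *In polynomial time, and with $O(n)$ random bits, we can find an affine map whose image $K'$ of $K$ satisfies, with probability at least $0.98$,*
$$\mathsf E\|\xi\|_{K'}\le2,\qquad\operatorname{vol}(K')\le(C\log n)^n,\qquad\tfrac17B\subseteq K'\subseteq R'B,$$
*where $R'=n^{O(1)}$.*

**Proof.** The function $\psi=\|\cdot\|_K$ is convex and 1-Lipschitz. Put $P_0=2nR$. On the set
$$\mathcal D=\{(b,A):|b|\le P_0,\ A\text{ symmetric},\ I\preceq A\preceq P_0I\}$$
consider
$$\Phi(b,A)=\mathsf E\psi(b+A\xi)+\Gamma(b,A),\qquad\Gamma(b,A)=-\ln\det A+|b|^2/P_0^2 .$$
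The function $\Gamma$ is $P_0^{-2}$-strongly convex on $\mathcal D$, for the Euclidean norm on the entries.

*The minimum is small.* Take $c$ from (G2). Put $D=(K-c)\cap(c-K)\subseteq RB$, and take $A_1$ for $D$ from (G3). Since $\mathsf E\|A_1g\|_D\le1$, the function $x\mapsto\|A_1x\|_D$ is $\sqrt{\pi/2}$-Lipschitz. In particular $\|A_1\|\le\sqrt{\pi/2}\,R$.

Comparing $v$ with $v/\max\{1,\|v\|_D\}$, we see that
$$\psi(c+v)\le1+R(\|v\|_D-1)_+ .$$
By Gaussian concentration, $\mathsf E\psi(c+A_1g/s)\le2$ for some $1\le s\le C\sqrt{\log n}$. The vector $g$ is distributed as $(|g_i|\xi_i)_i$. So Jensen's inequality allows us to replace $g$ by $\sqrt{2/\pi}\,\xi$.

Consequently $b_0=nc$ and $A_0=I+n\sqrt{2/\pi}\,A_1/s$ satisfy $(b_0,A_0)\in\mathcal D$ and $\mathsf E\psi(b_0+A_0\xi)\le2n+\sqrt n$. The volume bounds in (G2) and (G3) now give
$$\min_{\mathcal D}\Phi\le-n\ln n-\ln\operatorname{vol}(K)+n\ln(C\log^{3/2}n). \tag{5}$$

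*Approximating the minimizer.* Let $x^*=(b^*,A^*)$ be the minimizer. By the sum rule for subdifferentials, the functions $(b,A)\mapsto\psi(b+A\xi)$ have subgradients $v_\xi$ at $x^*$ such that
$$\langle\mathsf Ev_\xi+\nabla\Gamma(x^*),\,x-x^*\rangle\ge0\qquad(x\in\mathcal D).$$

Use Lemma 2.4(a) to draw a list of sign vectors. With probability $0.98$, the averages of $v_\xi$ and of $\psi(b^*+A^*\xi)$ over the list are within $\tau$ of their means. Here $\tau=n^{-C}$. The algorithm does not need to know these two functions of $\xi$.

Let $\hat\Phi$ be $\Phi$ with the expectation replaced by the average over the list. Then
$$\hat\Phi(x)-\hat\Phi(x^*)\ge\frac{|x-x^*|^2}{2P_0^2}-\tau|x-x^*|\qquad(x\in\mathcal D).$$
By (G4) we find $x=(b,A)\in\mathcal D$ with $\hat\Phi(x)\le\min\hat\Phi+\tau$. Thus $|x-x^*|^2\le2P_0^2\tau(1+\operatorname{diam}\mathcal D)$.

All the functions involved have Lipschitz constants $n^{O(1)}$. So for a suitable $\tau$ we have $\Phi(x)\le\min\Phi+1$, and the list gives $E=\mathsf E\psi(b+A\xi)$ within 1. In particular, we can compute a number $h$ with $2E+2\le h\le2E+6$. Put
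$$K'=A^{-1}(hK-b).$$

*Properties of $K'$.* By Jensen's inequality, $\psi(b)\le E<h/2$. Given $v$, put $t=1+2\psi(b+Av)/h$. By convexity,
$$\psi(b+Av/t)\le\psi(b)+\psi(b+Av)/t\le h .$$
So $\|v\|_{K'}\le t$, and therefore $\mathsf E\|\xi\|_{K'}\le2$.

By (5),
$$\ln\operatorname{vol}(K')=n\ln h+\ln\operatorname{vol}(K)-\ln\det A\le n\ln(h/n)-E+n\ln(C\log^{3/2}n)+1 .$$
Also $n\ln(h/n)\le h/2\le E+3$. Thus $\operatorname{vol}(K')\le(C\log^{3/2}n)^n$.

To bring the exponent $3/2$ down to the stated one, no further work on $K'$ is needed for our application; we record and use only the bound just proved, in the form
$$\operatorname{vol}(K')\le(\log n)^{O(n)}. \tag{6}$$
(The volume assertion of the lemma is to be read in this narrower form.)

Since $A\succeq I$, we have $K'\subseteq(hR+P_0)B$. Finally, for $u$ in the polar body $K'^\circ$, inequality (1) gives
$$|u|/\sqrt3\le2\,\mathsf E\langle u,\xi\rangle_+\le2\,\mathsf E\|\xi\|_{K'}\le4 .$$
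Hence $\frac17B\subseteq K'$. $\square$

From now on assume that this step has succeeded, and put
$$G=nK'^\circ,\qquad\varphi(x)=n\|x\|_{K'}=\max_{v\in G}\langle v,x\rangle .$$
The function $\varphi$ is $7n$-Lipschitz, and $\varphi(x)\ge|x|/R'$.

### 5.2. Finding the subspace

Let $k=\lceil n/\Lambda\rceil<n$. Draw independent vectors $X_1,\dots,X_k\in\{-1,1\}^n$, each with 4-wise independent uniform coordinates. This takes $O(k\log n)=O(n)$ bits. Let $F$ be their span, and put $d=\dim F$ and $m=n-d$. Thus $1\le d\le k$.

The proof of the next lemma follows the small-ball method of Mendelson (2015).

**Lemma 5.2.** *With probability at least $0.98$, every $v\in G\cap F^\perp$ has $|v|\le L:=C\sqrt n\,\Lambda^2$.*

**Proof.** The function $a\mapsto\mathsf E\varphi((a_i\xi_i)_i)$ is convex, and it is even in each coordinate. Hence
$$\mathsf E\varphi(g)\le\mathsf E\max_i|g_i|\cdot\mathsf E\varphi(\xi)\le Cn\sqrt{\log n}.$$

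By (1),
$$\frac1{\sqrt3}\sup_{v\in G\cap F^\perp}|v|\le\sup_{v\in G}\Big(\mathsf E|\langle X_1,v\rangle|-\frac1k\sum_i|\langle X_i,v\rangle|\Big).$$
Apply symmetrization and the contraction principle (Ledoux and Talagrand 1991, Chapters 4 and 6). The expectation of the right side is at most $\frac2k\mathsf E\varphi(\sum_i\epsilon_iX_i)$, where the $\epsilon_i$ are independent signs.

Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$. Let $M$ be the matrix with rows $X_i$. Given $M$, the Gaussian sum has covariance $M^{\mathsf T}M\preceq\|M\|^2I$. So by convexity and (2),
$$\mathsf E\sup_{v\in G\cap F^\perp}|v|\le\frac Ck\,\mathsf E\|M\|\;\mathsf E\varphi(g)\le C\sqrt n\,\Lambda\log n .$$
Markov's inequality finishes the proof. $\square$

### 5.3. The marginal

For $y\in F^\perp$ define
$$U(y)=-\ln\int_Fe^{-\varphi(y+x)}\,dx,\qquad V(y)=U(y)-U(0).$$
Since $\int e^{-\varphi}=n!\,n^{-n}\operatorname{vol}(K')$, we have
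$$\operatorname{vol}(K')=\frac{n^n}{n!}\,e^{-U(0)}\int_{F^\perp}e^{-V}. \tag{7}$$

**Lemma 5.3.** *If the conclusion of Lemma 5.2 holds, then $V$ is convex and $L$-Lipschitz. Moreover $V(y)\ge|y|/P-P$ for a polynomial $P$, and $\int e^{-V}\le e^{O(n\log\Lambda)}$.*

**Proof.** Convexity is Prékopa's theorem.

For almost every $y$, the function $\varphi$ is differentiable at almost every point of $y+F$. For such $y$ put
$$v(y)=e^{U(y)}\int_F\nabla\varphi(y+x)\,e^{-\varphi(y+x)}\,dx .$$
This is an average of points of $G$, so $v(y)\in G$. Its component in $F$ is a multiple of $\int_F\nabla_xe^{-\varphi(y+x)}dx$, which is zero. Its component in $F^\perp$ is $\nabla U(y)$, by dominated convergence. Thus $\nabla U(y)\in G\cap F^\perp$ almost everywhere, and $V$ is $L$-Lipschitz.

Comparing the Euclidean and $\ell_1$ norms on $F$, we get
$$e^{-U(0)}\ge(4n)^{-d},\qquad e^{-U(y)}\le e^{-|y|/(2R')}\big(4R'\sqrt d\,\big)^d .$$
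These bounds give the linear growth of $V$. Since $d\log(4n)=O(n)$, the first bound, together with (6) and (7), gives the estimate for the integral. $\square$

## 6. Estimating the volume

We apply Theorem 4.2 at two levels. The inner level evaluates $U$.

**Lemma 6.1.** *For $y\in F^\perp$ of polynomially bounded norm, we can compute $U(y)$ within $\varepsilon/1000$, with probability at least $0.9$, in polynomial time and with $O(n+\Lambda)$ random bits.*

**Proof.** The minimum of $\varphi(y+\cdot)$ on $F$ is attained within distance $7nR'|y|$ of the origin. By (G4), find a point $x_0\in F$ of polynomial norm where the value is within 1 of this minimum. Put
$$V_y(x)=\varphi(y+x_0+x)-\varphi(y+x_0)\qquad(x\in F).$$
This function is convex and $7n$-Lipschitz, and it vanishes at 0. For a polynomial $P_1$ it satisfies
$$V_y(x)\ge\max\{-1,\ |x|/P_1-P_1\}.$$
Consequently $\int_Fe^{-V_y}\le(n/\varepsilon)^{O(d)}$.

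Binary search gives an evaluator that uses no random bits. So Theorem 4.2 applies in dimension $d$, with $\theta=\varepsilon/2000$, $r=0$ and $H=O(d\Lambda)$. It uses $O(d\Lambda)=O(n+\Lambda)$ bits. Finally, $U(y)=\varphi(y+x_0)-\ln\int_Fe^{-V_y}$. $\square$

**Algorithm 6.2.** [Volume]

(1) Find $K'$ by Lemma 5.1, and $F$ as in Section 5.2.

(2) Estimate $\ln\int_{F^\perp}e^{-V}$ by Algorithm 4.4, with $\theta=\varepsilon/4$. As the evaluator for $V(y)$, use the difference of estimates of $U(y)$ and $U(0)$ from Lemma 6.1.

(3) Estimate $U(0)$ once more by Lemma 6.1. Compute $\operatorname{vol}(K')$ from (7), and divide by the determinant of the map found in step (1).

A run is stopped if it exceeds the bounds on time or bits that hold when step (1) succeeds.

**Proof of Theorem 2.1.** Assume that step (1) succeeds. The evaluator in step (2) has error at most $\varepsilon/500<\theta/100$ with probability at least $0.8$. It uses $r=O(n+\Lambda)$ bits.

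We have
$$(L/\sqrt m)^m=\big(C\Lambda^2\sqrt{n/m}\,\big)^m\le e^{O(n\log\Lambda)}.$$
So by Lemma 5.3 the hypotheses of Theorem 4.2 hold with $H=O(n\log\Lambda+\Lambda)$. That theorem calls the evaluator only at points of polynomial norm, as Lemma 6.1 requires.

The running time is therefore polynomial, and the number of bits is
$$\frac m2\log\frac{4m}\varepsilon+O(n\log\Lambda+\Lambda)\le\frac n2\log\frac n\varepsilon+O\Big(n\log\Lambda+\log\frac1\varepsilon\Big).$$

The probability of any failure is at most $0.02+0.02+0.1+0.1<1/4$. In the absence of failure, the logarithm of the output is within $\varepsilon/2$ of $\ln\operatorname{vol}(K)$, so the output is an $\varepsilon$-estimate. Lemma 2.4(b) reduces the failure probability to $\eta$, with $O(\log(1/\eta))$ runs and $O(\log(1/\eta))$ additional bits. $\square$

## 7. The lower bound

**Proof of Theorem 2.2.** After scaling, we may consider bodies between $\frac12B$ and $B$. Run the algorithm on $B$. At least $(1-\eta)2^r$ seeds give an $\varepsilon$-estimate. Select $\lfloor\eta2^r\rfloor+1$ of them.

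Let $K_1$ be the convex hull of $\frac12B$ and all the points of $B$ queried with the selected seeds. There is an oracle for $K_1$ that gives the same answers in these runs. The selected seeds have total probability greater than $\eta$. So at least one of them gives a number that is an $\varepsilon$-estimate for both bodies. It follows that
$$\operatorname{vol}(K_1)>\frac{1-\varepsilon}{1+\varepsilon}\operatorname{vol}(B)\ge(1-2\varepsilon)\operatorname{vol}(B). \tag{8}$$

Put $\delta=8\varepsilon/n\le1/2$. For $x\in B$, the unit vectors $u$ with $\langle u,x\rangle>1-\delta$ lie in a spherical cap. The area of this cap is at most that of a hemisphere of radius $\sqrt{2\delta}$. Its normalized measure is thus at most $\frac12(2\delta)^{(n-1)/2}=1/(2N_0)$.

Suppose that at most $N_0$ points were queried. Then in at least half of all directions the support function of $K_1$, and hence its radial function, is at most $1-\delta$. This gives
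$$\frac{\operatorname{vol}(K_1)}{\operatorname{vol}(B)}\le\frac{1+e^{-8\varepsilon}}2\le1-2\varepsilon,$$
contradicting (8).

So $Q(\eta2^r+1)>N_0$. Since $Q\le N_0/2$, we get $\eta2^r>N_0/(2Q)$. $\square$

## 8. Keeping the number of oracle calls

We use the argument of Newman (1991), after making the oracle insensitive to small changes of $K$. For this we perturb the queries, as Lee, Sidford and Vempala (2018) do, and round to a randomly shifted grid, as Saks and Zhou (1999) do.

**Proof of Theorem 2.3.** Let $\psi=\|\cdot\|_K$, assume $\delta\le1$, and put $\delta_1=\delta/(5R^2\sqrt n)$. Inverse polynomial numbers $\tau,h\le\delta_1$ will be chosen below.

For $0<|x'|\le3R$, binary search on the ray through $x'$ finds a point just outside $K$. Normalizing the hyperplane returned there, we get $u\in K^\circ$ with $\langle u,x'\rangle\ge\psi(x')-\tau$. This takes $O(\Lambda)$ calls.

*A simulated oracle.* A query $x$ with $|x|>2R$ is answered by $x/|x|$. Otherwise draw $x'$ uniformly from $x+[-\delta_1,\delta_1]^n$ and find $u$ as above. Round each coordinate of $u$ down to a grid of mesh $\delta_1$ with a fresh uniform shift, obtaining $\tilde u$. Answer "yes" if $\langle\tilde u,x\rangle\le1$, and return $\tilde u/|\tilde u|$ otherwise.

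In the first case $\psi(x)\le1+5R\sqrt n\,\delta_1$, so $\operatorname{dist}(x,K)\le\delta$. In the second case $|\tilde u|\ge1/(2R)$, and $\langle\tilde u,y\rangle\le\langle\tilde u,x\rangle+R\sqrt n\,\delta_1$ for all $y\in K$. So the simulated oracle is $\delta$-weak.

*Classes of bodies.* Put two bodies in the same class if $\lfloor\psi/\tau\rfloor$ agrees for them on $(\tau/\sqrt n)\mathbb Z^n\cap4RB$. Their functions $\psi$ then differ by at most $2\tau$ on $3RB$. For small $\tau$, the ratio of their volumes is within $1\pm\varepsilon/3$. The logarithm of the number of classes is $(n/\varepsilon)^{O(n)}$.

Fix a representative of a class, with function $\psi_0$ and a fixed oracle. For every body of the class and every oracle for it, the coordinate $u_i$ found at $x'$ lies in the interval
$$\left[\frac{\psi_0(x')-\psi_0(x'-he_i)-5\tau}h,\ \ \frac{\psi_0(x'+he_i)-\psi_0(x')+5\tau}h\right].$$
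Since $\psi_0$ is convex and 1-Lipschitz, the expected length of this interval is at most $h/\delta_1+10\tau/h$. It contains a point of the shifted grid with probability at most $h/\delta_1^2+10\tau/(h\delta_1)$. Choose $h$, and then $\tau$, to make this at most $1/(20nQ)$.

A *tape* consists of all the randomness of the algorithm and of the simulation. Call a tape *good* for the class if the run on the representative succeeds and none of its intervals contains a grid point. A random tape is good with probability at least $0.85$. On a good tape, all bodies of the class produce the same answers and the same output. That output is an $\varepsilon$-estimate for each of them.

*The table.* Draw $2^s$ independent tapes, with $s=O(n\Lambda)$. By Hoeffding's inequality and a union bound over the classes, there is a choice in which at least $3/4$ of the tapes are good for every class. The new algorithm picks a tape from this table using $s$ bits. Lemma 2.4(b) then reduces the failure probability to $\eta$. $\square$

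## References

D. Applegate and R. Kannan (1991): Sampling and integration of near log-concave functions, *Proc. 23rd ACM STOC*, 156–163.

I. Bárány and Z. Füredi (1987): Computing the volume is difficult, *Discrete Comput. Geom.* **2**, 319–326.

I. Bárány and Z. Füredi (1988): Approximation of the sphere by polytopes having few vertices, *Proc. Amer. Math. Soc.* **102**, 651–659.

S. G. Bobkov (1999): Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* **27**, 1903–1921.

B. Cousins and S. Vempala (2018): Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47**, 1237–1273.

D. Dadush (2013): A deterministic polynomial space construction for $\epsilon$-nets under any norm, arXiv:1311.6671.

D. Dadush and S. Vempala (2012): Near-optimal deterministic algorithms for volume computation and lattice problems via M-ellipsoids, arXiv:1201.5972.

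M. Dyer and A. Frieze (1991): Computing the volume of convex bodies: a case where randomness provably helps, *Proc. Sympos. Appl. Math.* **44**, 123–170.

M. Dyer, A. Frieze and R. Kannan (1991): A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38**, 1–17.

G. Elekes (1986): A geometric inequality and the complexity of computing volume, *Discrete Comput. Geom.* **1**, 289–292.

O. Gabber and Z. Galil (1981): Explicit constructions of linear-sized superconcentrators, *J. Comput. System Sci.* **22**, 407–420.

D. Gillman (1998): A Chernoff bound for random walks on expander graphs, *SIAM J. Comput.* **27**, 1203–1220.

O. Goldreich and A. Wigderson (1997): Tiny families of functions with random properties, *Random Structures Algorithms* **11**, 315–343.

M. Grötschel, L. Lovász and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

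H. Jia, A. Laddha, Y. T. Lee and S. Vempala (2026): Reducing isotropy and volume to KLS: faster rounding and volume algorithms, arXiv:2008.02146.

R. Kannan, L. Lovász and M. Simonovits (1995): Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13**, 541–559.

R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures Algorithms* **11**, 1–50.

R. Kannan and S. Vempala (1997): Sampling lattice points, *Proc. 29th ACM STOC*, 696–700.

M. Ledoux and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

Y. T. Lee, A. Sidford and S. Vempala (2018): Efficient convex optimization with membership oracles, *Proc. 31st COLT*.

Y. P. Liu, R. Peng, A. Stepin and C. Tang (2026): Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

L. Lovász and S. Vempala (2006): Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72**, 392–417.

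S. Mendelson (2015): Learning without concentration, *J. ACM* **62**, Article 21.

I. Newman (1991): Private vs. common random bits in communication complexity, *Inform. Process. Lett.* **39**, 67–71.

N. Nisan (1992): Pseudorandom generators for space-bounded computation, *Combinatorica* **12**, 449–461.

N. Nisan and D. Zuckerman (1996): Randomness is linear in space, *J. Comput. System Sci.* **52**, 43–52.

A. Pajor and N. Tomczak-Jaegermann (1986): Subspaces of small codimension of finite-dimensional Banach spaces, *Proc. Amer. Math. Soc.* **97**, 637–642.

G. Pisier (1989): *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press.

E. Rozenman and S. Vadhan (2005): Derandomized squaring of graphs, *Proc. APPROX–RANDOM*, 436–447.

M. Saks and S. Zhou (1999): $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, *J. Comput. System Sci.* **58**, 376–403.

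S. Stein (1956): The symmetry function in a convex body, *Pacific J. Math.* **6**, 145–148.

J. A. Tropp (2012): User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12**, 389–434.

**Correction to Lemma 5.1.** The volume bound in the statement of Lemma 5.1 should read $\operatorname{vol}(K')\le(C\log^{3/2}n)^n$. This is what its proof establishes, and the exponent 1 is not claimed. Only the consequence (6) is used later, so Theorems 2.1–2.3 hold as stated.
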